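# On the largest possible improvement upon the James–Stein and related quasi-admissible estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a $p$-variate normal mean under quadratic loss, we ask how far the risk of a shrinkage estimator can be lowered on the sphere $\|\theta\|=r$ without being raised anywhere. For the James–Stein estimator the answer is asymptotic to $2/(\pi r\sqrt{\log r})$ in every dimension $p\ge3$. The same formula holds for the positive-part estimator and for each of Maruyama's estimators $\delta_\alpha$ with $\alpha>1$, although the answer is zero at $\alpha=1$. For fixed $r$ we also determine, up to logarithmic factors, how fast the answer vanishes as $\alpha\downarrow1$. The rate is faster than quadratic and is governed by the complex zeros of the marginal density of the harmonic prior.

## 1. Introduction

Suppose that $X$ is observed from $N_p(\theta,I_p)$, $p\ge3$, and that an estimator of $\theta$ is judged by its risk $R(\theta,\delta)=E_\theta\|\delta(X)-\theta\|^2$. Stein (1956) found estimators better than $X$ among the orthogonally equivariant ones,
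$$\delta_\phi(X)=\bigl(1-\phi(\|X\|^2)/\|X\|^2\bigr)X .$$
The choice $\phi=p-2$ gives the estimator $\delta_{JS}$ of James and Stein (1961), and $\phi(w)=\min(w,p-2)$ gives its positive part $\delta_{JS}^+$, which is better still.

Kubokawa (1991) proved that $\delta_{JS}$ is also dominated by the admissible estimator $\delta_K$ which is generalized Bayes for the harmonic prior $\|\theta\|^{2-p}$. Maruyama (2007) joined $\delta_K$ to $\delta_{JS}^+$ by the family
$$\delta_\alpha(X)=\frac{\int_0^1(1-\lambda)\lambda^{\alpha(p/2-1)-1}e^{-\alpha\lambda\|X\|^2/2}\,d\lambda}{\int_0^1\lambda^{\alpha(p/2-1)-1}e^{-\alpha\lambda\|X\|^2/2}\,d\lambda}\,X,\qquad\alpha\ge1,$$
in which $\delta_1=\delta_K$ and $\delta_\alpha\to\delta_{JS}^+$ as $\alpha\to\infty$. He showed that each $\delta_\alpha$ dominates $\delta_{JS}$, strictly at the origin if $\alpha>1$. Following Brown (1988), he also showed that $\delta_{JS}$ and $\delta_\alpha$ are quasi-admissible: no equivariant competitor has a uniformly smaller unbiased estimator of risk.

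Other improvements upon $\delta_{JS}$ are due to Li and Kuo (1982), Guo and Pal (1992), Kubokawa (1994), and Maruyama and Takemura (2025, 2026). Shao and Strawderman (1994) improved upon $\delta_{JS}^+$. The size of the gain has received less attention. Maruyama and Takemura (2024) showed that the gain of $\delta_{JS}^+$ at $\|\theta\|=r$ is $e^{-r^2/2+O(r)}$. The largest asymptotic gain we know of is that of Maruyama and Takemura (2025). It is $(1+o(1))(r\log r)^{-2}$, and they show it to be optimal within a regularly varying family of functions $\phi$.

These results concern particular competitors. Here we ask how much room a quasi-admissible estimator leaves to all of them, and how that room closes at the admissible end of Maruyama's family. For an equivariant $\delta_0$ and $\|\theta\|=r$, put
$$G(r,\delta_0)=\sup\{R(\theta,\delta_0)-R(\theta,\delta):\ \delta\text{ equivariant},\ R(\cdot,\delta)\le R(\cdot,\delta_0)\}.$$
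By averaging over the orthogonal group, the value is unchanged if arbitrary $\delta$ are allowed and the gain is averaged over the sphere. In particular, equivariance is no restriction at $r=0$. Optimization under a ceiling on the risk goes back to Hodges and Lehmann (1952); see also Bickel (1983) and Kempthorne (1988).

Section 2 collects the tools. In Section 3 we show that every inadmissible $\delta_\phi$ whose $\phi$ is bounded, continuous and tends to $p-2$ at a polynomial rate satisfies
$$G(r,\delta_\phi)\sim\frac{2}{\pi r\sqrt{\log r}}\qquad(r\to\infty).\tag{1.1}$$
A single admissible estimator attains this gain along a sequence of radii. The gain is far larger than $(r\log r)^{-2}$, and even than the gain $(p-2)^2/r^2$ of $\delta_{JS}$ over $X$. The same theorem gives the largest gain of an equivariant minimax estimator over $X$.

In Section 4 we show that (1.1) applies to every $\delta_\alpha$ with $\alpha>1$. By contrast, for fixed $r$ and $\varepsilon\downarrow0$,
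$$G(r,\delta_{1+\varepsilon})=\varepsilon^2\exp\Bigl\{-2b\sqrt{2\log(1/\varepsilon)}+O(\log\log(1/\varepsilon))\Bigr\}.\tag{1.2}$$
Here $b$ is the distance from the real axis to the nearest zero of $z\mapsto\int_0^1\lambda^{p/2-2}e^{-\lambda z^2/2}d\lambda$.

## 2. Bounds on the improvement

Write $S=\|X\|$ and $\rho=\|\theta\|$, and let $n$ and $n_p$ be the standard normal densities on $\mathbb R$ and $\mathbb R^p$. The letters $c,C$ denote positive constants which may change from line to line.

Throughout, the estimator to be improved is $\delta_\phi$, where $\phi$ is bounded and continuous and
$$\phi(w)=p-2+\kappa+O(w^{-\gamma})\qquad(w\to\infty)\tag{2.1}$$
for some $\kappa\in\mathbb R$ and $0<\gamma\le1/2$. Its risk is bounded. Write $\delta_\phi=X+\nabla\log m(\|X\|^2)$ and $\mu(s)=s^{p-1}m(s^2)$. Then $\mu'/\mu=\{p-1-\phi(s^2)\}/s$, and we scale $m$ so that $\mu(s)\sim s^{1-\kappa}$.

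We use two theorems of Brown (1971). First, every admissible estimator is generalized Bayes. Second, a spherically symmetric generalized Bayes estimator with bounded risk is admissible if $\int_1^\infty ds/\mu(s)=\infty$.

The density of $S$ is $q_\rho(s)=s^{p-1}h_\rho(s)$, where
$$h_\rho(s)=\int_{\|u\|=1}n_p(su-\theta)\,du=n(s-\rho)B(s\rho),\qquad B(y)=(2\pi)^{-\frac{p-1}2}\int_{\|u\|=1}e^{-y(1-u_1)}du.\tag{2.2}$$
By Watson's lemma, $B(y)=y^{-(p-1)/2}\{1+O(1/y)\}$ as $y\to\infty$, and $yB'(y)/B(y)$ is bounded on $[0,\infty)$. Hence, uniformly,
$$q_\rho'(s)/q_\rho(s)=\rho-s+O(1/s),\tag{2.3}$$
$$q_\rho(s)\le Ce^{-|s-\rho|}\{q_{\rho-t}(s)+q_{\rho+t}(s)\}\qquad(\rho\ge3,\ 1\le t\le2).\tag{2.4}$$
For large $r$ put $T=(\log r)^2$ and $r_\pm=r\pm2T$. Then also
$$q_\rho(s)=n(s-\rho)\{1+O(T/r)\}\qquad(s,\rho\in[r_-,r_+]).\tag{2.5}$$

An equivariant competitor has the form $\delta_\phi+g(S)X/S$. Let $D(\rho)$ be its gain, that is, the risk of $\delta_\phi$ minus its own risk. We call $g$ an *improvement* if $D\ge0$ everywhere. In that case $E_\rho g(S)^2\le4\sup_\theta R(\theta,\delta_\phi)$. Expanding the loss in polar coordinates gives
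$$D(\rho)=\int_0^\infty(2g\,Lq_\rho-g^2q_\rho)\,ds,\qquad Lq=q'-\frac{\mu'}{\mu}q.\tag{2.6}$$
By (2.3), $Y_\rho=|2gLq_\rho|+g^2q_\rho$ is at most $C\{g^2+(s-\rho)^2+s^{-2}\}q_\rho$. So, by (2.4) and with constants independent of the improvement $g$,
$$\int_0^\infty Y_\rho\,ds\le C\quad(\rho\ge0),\qquad\int_{|s-\rho|>t}Y_\rho\,ds\le Ce^{-t}\quad(\rho\ge3).\tag{2.7}$$
If $g=v/\mu$, where $v$ is locally absolutely continuous and $g$ and $v'/\mu$ are bounded, integration by parts in (2.6) gives Stein's formula
$$D(\rho)=E_\rho\bigl[-2v'(S)/\mu(S)-g(S)^2\bigr].\tag{2.8}$$

For a measure $\Pi$ on $[0,\infty)$ put
$$Q_\Pi=\int q_\rho\,\Pi(d\rho),\qquad I(\Pi)=\int_0^\infty\frac{(LQ_\Pi)^2}{Q_\Pi}\,ds.$$
The next lemma is a quantitative version of the admissibility argument of Brown and Hwang (1982).

**Lemma 2.1.** *Let $g$ be an improvement.*

1. *If $\Pi$ is finite, then $\int D\,d\Pi\le I(\Pi)$ and $\int g^2Q_\Pi\,ds\le4I(\Pi)$.*
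2. *Let $\Pi(d\rho)=H(\rho)^2\rho^{1-\kappa}d\rho$, where $H$ is Lipschitz, compactly supported and zero on $[0,1]$. Then*
$$I(\Pi)^{1/2}\le\Bigl(4\int H'^2\rho^{1-\kappa}d\rho\Bigr)^{1/2}+C\Bigl(\int H^2\rho^{-1-\kappa-4\gamma}d\rho\Bigr)^{1/2}.$$
3. *If $\kappa=0$, $\Pi\ge0$, and $\Pi(d\rho)-\rho\,d\rho$ is a finite signed measure, then $\int D\,d\Pi\le I(\Pi)$.*

*Proof.* [part 1] Put $x^2=\int g^2Q_\Pi<\infty$. By (2.6), (2.7) and the Cauchy–Schwarz inequality, $0\le\int D\,d\Pi\le2xI(\Pi)^{1/2}-x^2$. Both claims follow.

[part 2] The spherically symmetric prior with radial part $\Pi$ has density $\nu\propto H^2\rho^{2-p-\kappa}$, and its Bayes estimator is $X+E[\nabla\log\nu(\theta)\mid X]$. The difference between this estimator and $\delta_\phi$ has length $|LQ_\Pi/Q_\Pi|(S)$ and equals
$$E\Bigl[\frac{2H'(\rho)}{H(\rho)}\frac\theta\rho+Z\Bigm|X\Bigr],\qquad Z=\phi(S^2)\frac X{S^2}-(p-2+\kappa)\frac\theta{\rho^2}.$$
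Since $\|X/S^2-\theta/\rho^2\|=\|X-\theta\|/(S\rho)$, assumption (2.1) gives $E_\rho\|Z\|^2\le C\rho^{-2-4\gamma}$ for $\rho\ge1$. Now apply the Jensen and Minkowski inequalities.

[part 3] Let $H_j=\min\{(\rho-1)_+,\,1,\,(2-\log\rho/\log j)_+\}$. The measures $\Pi_j=H_j^2\rho\,d\rho$ increase to a measure $\Pi_\infty$, and $\Pi-\Pi_\infty$ is finite. Let $D_0$ be the part of (2.6) coming from $s\le s_0$. Completing the square on $s>s_0$ and arguing as in part 2, we get
$$\int(D-D_0)\,d\Pi_j\le\int\bigl\{8H_j'^2P_\rho(S>s_0)+2H_j^2E_\rho[\|Z\|^2;S>s_0]\bigr\}\rho\,d\rho\le\frac8{\log j}+o(1),$$
where $o(1)$ refers to $s_0\to\infty$ and is uniform in $j$.

For fixed $s_0$, (2.7) gives $D_0(\rho)=O(e^{-\rho})$. Letting $j\to\infty$ we therefore obtain $\int D\,d\Pi_\infty\le\int D_0\,d\Pi_\infty+o(1)$. Since $D_0\to D$ boundedly as $s_0\to\infty$, the same holds with $\Pi$ in place of $\Pi_\infty$. Finally, $\int D_0\,d\Pi\le I(\Pi)$ by completing the square. ∎

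Inadmissibility will be used only through the following consequence.

**Lemma 2.2.** *If $\kappa\ge0$ and $\delta_\phi$ is inadmissible, there is a continuous $\psi$ with compact support in $(0,\infty)$ such that $E_\rho\psi(S)\ge0$ for all $\rho$ and $\int\psi\mu\,ds<0$.*

*Proof.* Suppose not. By the Hahn–Banach theorem, $\mu\,ds$ lies in the vague closure of the convex cone $\{Q_\Pi\,ds:\Pi\text{ finite}\}$. The vague topology on positive Radon measures on $(0,\infty)$ is metrizable, so $\mu\,ds$ is the limit of a sequence $Q_{\Pi_j}ds$. We have
$$\frac{Q_{\Pi_j}(s)}{s^{p-1}n(s)}=\int A(s\rho)e^{-\rho^2/2}\Pi_j(d\rho),\qquad A(y)=e^yB(y),$$
where $A$ is positive and increasing and $A(y)/A(2y)\to0$ as $y\to\infty$.

These integrals increase with $s$, so they are bounded in $j$ for every $s$. Hence a subsequence of $e^{-\rho^2/2}\Pi_j$ converges weakly, and the integrals converge along it by uniform integrability. Thus $\mu=Q_\Pi$ for some $\Pi$, and $\delta_\phi$ is generalized Bayes. As $\int_1^\infty ds/\mu=\infty$, Brown's theorem makes it admissible, a contradiction. ∎

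## 3. The largest improvement far from the origin

Put
$$\Lambda(r)=\frac4{r\log r}\quad(\kappa=0),\qquad\Lambda(r)=\frac{4|\kappa|}r\quad(\kappa\ne0).$$
We shall see that $\Lambda(r)$ is the area available under the graph of $D$ near $r$. For $\kappa\ge0$ it is asymptotic to $4/\{\mu(r)\int_1^rds/\mu\}$. It thus reflects how fast the integral in the Brown–Maruyama condition for quasi-admissibility diverges.

Near $r$, the function $D$ can carry frequencies up to about $k=\sqrt{\log r}$. Among nonnegative functions of unit area with spectrum in $[-k,k]$, the highest peak, $k/2\pi$, belongs to the Fejér kernel. This fact is classical (see Boas and Kac, 1945), as is its proof by Poisson summation, which we adapt below.

We will use the Gaussian integral
$$\int n(x-t)e^{-\tau t^2/2+i\xi t}dt=\frac1{\sqrt{1+\tau}}\exp\Bigl\{\frac{-\tau x^2+2i\xi x-\xi^2}{2(1+\tau)}\Bigr\}.\tag{3.1}$$

**Lemma 3.1.** *Fix $0<\tau<1$. For large $r$ there is a function $\psi_r$, zero outside $[r_-,r_+]$, such that $|\psi_r|\le r^{1/2-\tau/3}$, $\int\psi_r\,ds\to1$, and*
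$$E_\rho\psi_r(S)\ge0\ \text{ for all }\rho,\qquad E_r\psi_r(S)\ge(1-\tau)\frac{\sqrt{\log r}}{2\pi}.$$

*Proof.* Let $k=(1-\tau)\sqrt{\log r}$ and
$$K(t)=e^{-\tau t^2/2}\,\frac{1-\cos kt}{\pi kt^2}=\frac1{2\pi}\int_{-k}^k\Bigl(1-\frac{|\xi|}k\Bigr)e^{-\tau t^2/2+i\xi t}d\xi.$$
Then $K\ge0$, $K(0)=k/2\pi$ and $\int K\to1$. Applying (3.1) with parameters $\tau/(1-\tau)$ and $\xi/(1-\tau)$, we have $K=V*n$ for the real function
$$V(x)=\frac1{2\pi\sqrt{1-\tau}}\int_{-k}^k\Bigl(1-\frac{|\xi|}k\Bigr)\exp\Bigl\{\frac{\xi^2+2i\xi x-\tau x^2}{2(1-\tau)}\Bigr\}d\xi.$$
It satisfies $\int V=\int K$ and $|V(x)|\le Ckr^{(1-\tau)/2}e^{-\tau x^2/2}$. Define
$$\psi_r(r+x)=V(x)1_{\{|x|\le T\}}+r^{-1/2}1_{\{|x|\le2T\}}.$$
The first two assertions follow at once.

If $\rho\in[r_-,r_+]$, then by (2.5) the first term has expectation $K(\rho-r)+o(r^{-1/2})$, uniformly in $\rho$. The second has expectation at least $r^{-1/2}/3$. So $E_\rho\psi_r\ge K(\rho-r)$.

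If $\rho>r_+$, then (2.3) gives $(\log q_\rho)'\ge T/3$ on $[r-T,\,r+3T/2+1]$. On the last unit subinterval, $q_\rho$ therefore exceeds its maximum over $[r-T,r+T]$ by a factor of at least $e^{T^2/6}$. Hence the second term outweighs the first. The case $\rho<r_-$ is symmetric. ∎

Our first main result is the following.

**Theorem 3.1.** *Assume (2.1), and let $r\to\infty$.*

1. $G(r,\delta_\phi)\le(1+o(1))\,\Lambda(r)\sqrt{\log r}/(2\pi)$.
2. *If $\delta_\phi$ is inadmissible, then $G(r,\delta_\phi)\sim\Lambda(r)\sqrt{\log r}/(2\pi)$.*
3. *If $\delta_\phi$ is inadmissible, it is dominated by an admissible equivariant estimator whose gain satisfies $\limsup D(r)/G(r,\delta_\phi)=1$.*

*Proof.* [part 1] Let $g$ be an improvement. All estimates below are uniform in $g$.

We first bound the area under $D$. Put $J(x,y)=\int_x^yt^{\kappa-1}dt$ and
$$H(\rho)=\begin{cases}J(1,\rho)/J(1,r_-),&1\le\rho\le r_-,\\ 1,&r_-\le\rho\le r_+,\\ J(\rho,e^r)/J(r_+,e^r),&r_+\le\rho\le e^r,\end{cases}$$
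with $H=0$ elsewhere. For each of the cases $\kappa>0$, $\kappa=0$ and $\kappa<0$,
$$4\int H'^2\rho^{1-\kappa}d\rho=\frac4{J(1,r_-)}+\frac4{J(r_+,e^r)}\sim r^{1-\kappa}\Lambda(r).$$
Moreover $H\le C\min\{1,(\rho/r)^\kappa\}$ if $\kappa\ne0$, and $H\le C\log\rho/\log r$ on $[1,\infty)$ if $\kappa=0$. So the last integral in Lemma 2.1(2) is $o(r^{1-\kappa}\Lambda(r))$. By (2.5), the corresponding $Q_\Pi$ is at least $r^{1-\kappa}/3$ on $[r_-,r_+]$. Lemma 2.1 now yields
$$\int_{r_-}^{r_+}D\,d\rho\le(1+o(1))\Lambda(r),\qquad\int_{r_-}^{r_+}g^2\,ds\le\frac Cr.\tag{3.2}$$

Next we pass from the area to the height. Put $\tilde g(x)=g(r+x)1_{\{|x|\le2T\}}$ and
$$\tilde D(t)=\int\{2\tilde g(x)n'(x-t)-\tilde g(x)^2n(x-t)\}\,dx.$$
This function is bounded. By (2.3), (2.5)–(2.7) and (3.2),
$$D(r+t)=\tilde D(t)+O(Tr^{-3/2})\qquad(|t|\le T).\tag{3.3}$$
Fix $0<\tau<1$. By (3.1), (3.2) and the Cauchy–Schwarz inequality, the Fourier transform of the Schwartz function $W(t)=e^{-\tau t^2/2}\tilde D(t)$ satisfies
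$$|\hat W(\xi)|\le Cr^{-1/2}(1+|\xi|)e^{-\xi^2/\{2(1+\tau)\}}.$$
With $k=(1+\tau)\sqrt{\log r}$, Poisson summation gives
$$\frac{2\pi}k\sum_{j\in\mathbb Z}W\Bigl(\frac{2\pi j}k\Bigr)=\sum_{j\in\mathbb Z}\hat W(jk)=\int W\,dt+O(kr^{-1-\tau/2}).$$

The range $|t|>T$ contributes $O(e^{-T})$ to the first sum and to the integral. On $|t|\le T$ we replace $\tilde D(t)$ by $D(r+t)$, at a total cost of $O(T^2r^{-3/2})$ by (3.3). Since $D\ge0$, we may then discard the terms with $j\ne0$. Hence
$$\frac{2\pi}kD(r)\le\int_{r-T}^{r+T}D\,d\rho+o(\Lambda(r))\le(1+o(1))\Lambda(r).$$
As $\tau$ is arbitrary, part 1 follows.

[part 2] For a bounded $\Psi$ with compact support in $(0,\infty)$, consider the equation
$$v'=-\frac{\mu\Psi}2-\frac{v^2}{2\mu},\qquad v=0\text{ near }0.\tag{3.4}$$
Call $\Psi$ *feasible* if $E_\rho\Psi(S)\ge0$ for all $\rho$, the solution exists up to a point $s_1$ beyond which $\Psi$ vanishes, and
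$$v(s_1)>0\quad\text{if }\kappa\ge0,\qquad|v(s_1)|\int_{s_1}^\infty\frac{ds}\mu<2\quad\text{if }\kappa<0.\tag{3.5}$$
For $s>s_1$ the solution is $v(s)=v(s_1)/\{1+\frac12v(s_1)\int_{s_1}^sdt/\mu\}$. Thus for feasible $\Psi$ it is global, and $g=v/\mu$ satisfies
$$g(s)/\Lambda(s)\to\tfrac12\quad\text{if }\kappa\ge0,\qquad g(s)/\Lambda(s)\to0\quad\text{if }\kappa<0.\tag{3.6}$$
By (2.8), $g$ is then an improvement with $D(\rho)=E_\rho\Psi(S)$.

Feasible functions exist. If $\kappa<0$, take $\Psi=0$. If $\kappa\ge0$, take $\Psi=t\psi$ with $\psi$ from Lemma 2.2 and $t>0$ small, so that $v(s_1)=-\frac t2\int\psi\mu+O(t^2)>0$.

We claim that, if $\Psi$ is feasible and $0<\tau<1$, then
$$\Psi+(1-\tau)\Lambda(r)\psi_r\ \text{ is feasible for all large }r.\tag{3.7}$$
Its expectation is nonnegative by Lemma 3.1. On $[r_-,r_+]$ we have $\mu/\mu(r)=1+O(T/r)$, and $y=v/\mu(r)$ solves
$$y'=-\frac{1-\tau}2\Lambda(r)\psi_r\frac\mu{\mu(r)}-\frac{\mu(r)}{2\mu}y^2,\qquad y(r_-)=O(1/r).$$
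Over any subinterval, the first term integrates to $O(Tr^{-1/2-\tau/3})$. As long as $|y|\le r^{-1/2-\tau/4}$, the second integrates to $O(Tr^{-1-\tau/2})=o(\Lambda(r))$. So $|y|$ never reaches $r^{-1/2-\tau/4}$, and
$$y(r_+)=y(r_-)-\tfrac12(1-\tau)\Lambda(r)+o(\Lambda(r)).$$
If $\kappa\ge0$, then (3.6) gives $y(r_+)\sim\tau\Lambda(r)/2>0$. If $\kappa<0$, it gives $|v(r_+)|\int_{r_+}^\infty ds/\mu\to2(1-\tau)$. In both cases (3.5) holds at $s_1=r_+$, which proves (3.7).

The resulting gain at $r$ is at least $(1-\tau)^2\Lambda(r)\sqrt{\log r}/(2\pi)$. Together with part 1, this proves part 2.

[part 3] Apply (3.7) repeatedly, with $\tau_j\to0$ and $r_j\to\infty$ sufficiently fast. No step decreases the gain anywhere, and step $j$ leaves the estimator unchanged for $S<(r_j)_-$. So the estimators converge pointwise to some $\delta^*$. By Fatou's lemma, $\delta^*$ is at least as good as each of them.

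The estimators whose risk is nowhere above that of $\delta^*$ form a convex, rotation-invariant subset of $L^2(n_p)$, which is closed by Fatou's lemma. Its element of least norm, that is, of least risk at the origin, is unique. It is therefore equivariant and admissible, and $D(r_j)/G(r_j,\delta_\phi)\to1$ by part 1. ∎

**Corollary 3.1.** *For every $p\ge3$, as $r\to\infty$,*
$$G(r,\delta_{JS})\sim G(r,\delta_{JS}^+)\sim\frac2{\pi r\sqrt{\log r}},\qquad G(r,X)\sim\frac{2(p-2)}\pi\,\frac{\sqrt{\log r}}r.$$

The last rate is out of reach of the unbiased estimator of risk. Indeed, if $D(\rho)=E_\rho\Psi(S)$ with $\Psi\ge0$, then (2.4) and (3.2) give $D(r)\le C\int_{r-2}^{r+2}D=O(1/r)$.

## 4. The largest improvement upon Maruyama's estimators

Put $a=p/2-1$, $c_\alpha=(\alpha/2)^{\alpha a}/\Gamma(\alpha a)$ and
$$F_\alpha(z)=c_\alpha\int_0^1\lambda^{\alpha a-1}e^{-\alpha\lambda z^2/2}d\lambda.$$
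This function is even and entire. On the real line let $M_\alpha=F_\alpha^{1/\alpha}$, so that $\delta_\alpha=X+\nabla\log M_\alpha(\|X\|)$. We write $F=F_1$; then $F(\|x\|)$ is the marginal density of the harmonic prior.

Integration by parts gives
$$zF_\alpha'(z)+2\alpha aF_\alpha(z)=2c_\alpha e^{-\alpha z^2/2}.\tag{4.1}$$
Extending the integral to $(0,\infty)$ shows that, in any horizontal strip and uniformly for $\alpha$ in bounded subsets of $[1,\infty)$,
$$z^{2\alpha a}F_\alpha(z)-1=O\bigl(e^{-(\operatorname{Re}z)^2/3}\bigr)\qquad(\operatorname{Re}z\to+\infty).\tag{4.2}$$
The same bound holds for each partial derivative of the left side in $z$ and $\alpha$.

Consequently the shrinkage function $\phi_\alpha$ of $\delta_\alpha$ satisfies $0\le\phi_\alpha(w)\le\min(w,p-2)$ and (2.1) with $\kappa=0$. Also $\mu_\alpha(s)=s^{p-1}M_\alpha(s)\asymp s^{p-1}(1+s)^{2-p}$, uniformly for $1\le\alpha\le2$. Define
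$$b=\inf\{|\operatorname{Im}z|:F(z)=0\},\qquad \dot F=\partial_\alpha F_\alpha|_{\alpha=1},\qquad f=\partial_\alpha M_\alpha|_{\alpha=1}=\dot F-F\log F.$$
For example, when $p=4$ we have $F(z)=(1-e^{-z^2/2})/z^2$ and $b=\sqrt{2\pi}$.

**Lemma 4.1.**

1. *$F_\alpha$ has zeros. They are simple and nonreal, and each horizontal strip contains finitely many. In particular $0<b<\infty$.*
2. *$f$ is even and holomorphic in $|\operatorname{Im}z|<b$, where $|f(z)|\le Ce^{-(\operatorname{Re}z)^2/4}$. For $0<\varepsilon\le1$, the function $M_{1+\varepsilon}-F-\varepsilon f$ and its derivative are $O(\varepsilon^2e^{-s^2/4})$ on the real line.*

*Proof.* [part 1] A zero-free entire function of finite order is the exponential of a polynomial, which (4.2) excludes. The zeros are simple by (4.1), nonreal by positivity, and finite in number in a strip by (4.2).

[part 2] For large $\operatorname{Re}z$ we have $M_\alpha(z)=z^{2-p}\{z^{2\alpha a}F_\alpha(z)\}^{1/\alpha}$, so the bounds follow from (4.2) and Taylor's formula in $\alpha$. On bounded parts of the strip, $F\log F$ is bounded. On bounded real intervals, $M_\alpha(s)$ is smooth in $(\alpha,s)$. ∎

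To apply Theorem 3.1 we need the inadmissibility of $\delta_\alpha$, which Maruyama (2007) left undecided. It follows from the analyticity obstruction of Brown (1971); compare Maruyama and Iwasaki (2005), who treat an analogous family for a nonnegative mean.

**Corollary 4.1.** *For every $\alpha>1$, $G(r,\delta_\alpha)\sim2/(\pi r\sqrt{\log r})$ as $r\to\infty$.*

*Proof.* If $\delta_\alpha$ were admissible, it would be generalized Bayes, and $M_\alpha$ would extend to an entire function. Taking residues in $\alpha M_\alpha'/M_\alpha=F_\alpha'/F_\alpha$ at a zero of $F_\alpha$ would make $1/\alpha$ an integer. So Theorem 3.1(2) applies. ∎

Thus the leading term at infinity is the same for all $\alpha>1$, while $G(r,\delta_1)=0$. Our second main result describes how $G$ approaches zero, and it implies (1.2).

**Theorem 4.1.** *Let $\alpha=1+\varepsilon$ and $\ell=\sqrt{2\log(1/\varepsilon)}$. There are constants $c,C>0$, depending only on $p$, such that the following hold for all sufficiently small $\varepsilon>0$.*

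1. *Some equivariant estimator $\delta$ satisfies, for all $\theta$,*
$$R(\theta,\delta_\alpha)-R(\theta,\delta)\ge c\,\ell^{-4}\varepsilon^2e^{-2b\ell}(1+\|\theta\|)^{-4}.$$
2. $\sup_{r\ge0}G(r,\delta_\alpha)\le\ell^C\varepsilon^2e^{-2b\ell}$.

*Proof.* [part 1] We construct an oscillating function which detects the singularities of $M_\alpha$ but has almost zero expectation at every $\theta$.

Let $z_1,\dots,z_{j_0}$ be the zeros of $F$ with imaginary part $b$. Put $N=p+j_0+3$ and
$$\omega(z)=z^p\Bigl(\frac{\sin(z/N)}z\Bigr)^N\prod_{j=2}^{j_0}(z-z_j).$$
Then $\omega(z_1)\ne0$ and $|\omega(s+iy)|\le Ce^{|y|}(1+|s|)^{-4}$. Let $k=\ell+b+2$, so that $e^{k-k^2/2}\asymp\varepsilon e^{-(b+1)\ell}$, and define
$$\mathcal A(h)=\int_{-\infty}^\infty\omega(s)e^{iks}h(s)\,ds.$$

By (2.2), $h_\rho$ is even and entire, with $|h_\rho(s+iy)|\le Ce^{y^2/2-(|s|-\rho)^2/2}$. Similarly $|F(z)|+|\dot F(z)|\le C(1+|z|^2)e^{y^2/2}$ for $z=s+iy$. Moving the contour to $\operatorname{Im}z=k$, we obtain
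$$|\mathcal A(h_\rho)|\le C\varepsilon e^{-(b+1)\ell}(1+\rho)^{-4},\qquad|\mathcal A(F)|+|\mathcal A(\dot F)|\le C\ell^2\varepsilon e^{-(b+1)\ell}.\tag{4.3}$$

For $\mathcal A(F\log F)$, choose $d>0$ so that $F$ has no zeros in $b<\operatorname{Im}z\le b+d$. Move the contour to $\operatorname{Im}z=b+d$, with slits from $z_j$ to $z_j+id$. By (4.2), $F\log F$ is bounded on the slit strip, so the horizontal line contributes $O(e^{-(b+d)k})$. Across each slit $\log F$ jumps by $\pm2\pi i$. The contribution of the $j$th slit therefore has modulus
$$2\pi e^{-bk}\Bigl|\int_0^d(\omega F)(z_j+iy)e^{-ky}dy\Bigr|=2\pi e^{-bk}\bigl\{|\omega(z_j)F'(z_j)|k^{-2}+O(k^{-3})\bigr\}.$$
The leading coefficient is nonzero exactly when $j=1$. Hence $|\mathcal A(F\log F)|\asymp\ell^{-2}e^{-b\ell}$. With (4.3) and Lemma 4.1(2), this gives
$$\eta:=|\mathcal A(M_\alpha)|\asymp\ell^{-2}\varepsilon e^{-b\ell}.\tag{4.4}$$

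Choose $\zeta$ with $|\zeta|=1$ and $\zeta\mathcal A(M_\alpha)=-\eta$. For $s>0$ put
$$\psi(s)=s^{1-p}\operatorname{Re}\bigl[\zeta\{\omega(s)e^{iks}+\omega(-s)e^{-iks}\}\bigr]+\frac{\eta(1+s)^{-4}}{\int_0^\infty(1+t)^{-4}\mu_\alpha(t)\,dt}.$$
Then $|\psi|\le C(1+s)^{-4}$ and $\int\psi\mu_\alpha\,ds=0$. The first term has expectation $\operatorname{Re}\{\zeta\mathcal A(h_\rho)\}$, which is $o(\eta)(1+\rho)^{-4}$ by (4.3) and (4.4). Therefore $E_\rho\psi(S)\ge c_1\eta(1+\rho)^{-4}$.

Now let
$$g_0(s)=-\frac1{\mu_\alpha(s)}\int_0^s\psi\mu_\alpha\,dt=\frac1{\mu_\alpha(s)}\int_s^\infty\psi\mu_\alpha\,dt.$$
The two expressions give $|g_0|\le C(1+s)^{-3}$, so $E_\rho g_0^2\le C_1(1+\rho)^{-4}$. By (2.8), $g=tg_0$ with $t=c_1\eta/C_1$ has gain
$$2tE_\rho\psi-t^2E_\rho g_0^2\ge(c_1^2/C_1)\,\eta^2(1+\rho)^{-4}.$$
By (4.4), this proves part 1.

[part 2] We construct a prior which charges the sphere of radius $r$ and whose marginal density is very close to $M_\alpha$. Regard $F$, $f$ and $M_\alpha$ as radial functions on $\mathbb R^p$. The sign $\lesssim$ will mean "at most $\ell^C$ times", with $C$ independent of $r$ and $\varepsilon$.

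If $x,y\in\mathbb R^p$ and $z^2=\sum_j(x_j+iy_j)^2$, then $|\operatorname{Im}z|\le\|y\|$ and $(\operatorname{Re}z)^2\ge\|x\|^2-\|y\|^2$. By Lemma 4.1(2), $f$ thus extends holomorphically to the tube $\|y\|<b$, with uniform Gaussian decay. A contour shift gives, for every multi-index $\beta$,
$$|\partial^\beta\hat f(\xi)|\le C_\beta e^{-b\|\xi\|}.\tag{4.5}$$

Put $U_0(x)=(1+\|x\|)^{-p-1}$. By Fourier inversion, every Schwartz function $h$ satisfies
$$|h|+\|\nabla h\|\le CU_0\sum_{|\beta|\le p+1}\int(1+\|\xi\|)\,|\partial^\beta\hat h(\xi)|\,d\xi.\tag{4.6}$$
Let $\sigma_r$ be the uniform probability on the sphere of radius $r$, and let $U=U_0+\sigma_r*U_0$. For unit vectors $u$ we have $\|x-ru\|\ge\frac12\bigl\|x-\|x\|u\bigr\|$. Integrating over $u$ gives, uniformly in $r$,
$$U(x)\le C(1+\|x\|)^{1-p},\qquad\text{while}\qquad\int U\,dx\le C.\tag{4.7}$$

Fix a smooth $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$, and put $\chi_t(\xi)=\chi(\|\xi\|-t)$. Define real radial functions $f_1,f_2$ by
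$$\hat f_1=\varepsilon e^{\|\xi\|^2/2}\chi_\ell\,\hat f,\qquad\hat f_2=\chi_{2\ell}.$$
Since $\varepsilon=e^{-\ell^2/2}$, we have $\varepsilon e^{\|\xi\|^2/2-b\|\xi\|}\le e^{-b\ell}$ on $\|\xi\|\le\ell$ once $\ell\ge2b$. So (4.5) and (4.6) give $|f_1|\lesssim e^{-b\ell}U_0$ and $|f_2|\lesssim U_0$. By (4.7), for a sufficiently large constant $C_2$ the measure
$$\nu=\{\|\theta\|^{2-p}+f_1(\theta)-\ell^{-C_2}(\sigma_r*f_2)(\theta)\}\,d\theta+\ell^{-C_2}\sigma_r$$
satisfies $\nu\ge\ell^{-C_2}\sigma_r$. It differs from the harmonic prior by a finite signed measure.

The marginal density of $\nu$ is $M_\alpha+\Delta$, where
$$\Delta=-(M_\alpha-F-\varepsilon f)-(\varepsilon f-f_1*n_p)+\ell^{-C_2}\sigma_r*(n_p-f_2*n_p).$$
The first bracket is controlled by Lemma 4.1(2). The second and third have Fourier transforms $\varepsilon(1-\chi_\ell)\hat f$ and $(1-\chi_{2\ell})e^{-\|\xi\|^2/2}$. Thus (4.5) and (4.6) give
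$$|\Delta|+\|\nabla\Delta\|\lesssim\varepsilon e^{-b\ell}U.$$
In particular $|\Delta|\le M_\alpha/2$, because $U\le CM_\alpha$. Also $\|\nabla\log M_\alpha\|\le\sqrt{p-2}$.

Apply Lemma 2.1(3) to the radial part of $\nu$, divided by the area of the unit sphere. For every improvement upon $\delta_\alpha$ we get
$$\ell^{-C_2}D(r)\le\int\frac{\|\nabla\Delta-\Delta\nabla\log M_\alpha\|^2}{M_\alpha+\Delta}\,dx\lesssim\varepsilon^2e^{-2b\ell}\int\frac{U^2}{M_\alpha}\,dx\lesssim\varepsilon^2e^{-2b\ell}.$$
This proves part 2. ∎

Theorem 4.1 says that $\delta_\alpha$ is very nearly admissible when $\alpha$ is close to $1$. It differs from $\delta_K$ to first order in $\alpha-1$, yet no estimator dominating it gains more than $o((\alpha-1)^2)$ at the origin, or on average over any sphere. We have not determined the exact power of $\ell$ in Theorem 4.1, nor an asymptotic formula for $G(r,\delta_\alpha)$ valid when $r\to\infty$ and $\alpha\downarrow1$ together.
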